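# The optimal exponent of normal approximation in a generalized semiparametric model with repeated measurements and a rough design

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurate normal approximation can be for the regression parameters of the generalized partially linear single-index varying coefficient model with repeated measurements. Suppose that the index has $p$ covariates, the unknown functions have Hölder smoothness $r>3/2$, the link is infinitely differentiable, and the responses have exponential moments. The model is assumed nondegenerate, with a design density that is bounded above and below on a cube but need not be smooth. We construct a randomized estimator whose studentized law is uniformly within $n^{-\rho+o(1)}$ of the standard normal law in total variation, where $\rho=(r-1/2)(p+1)/(2p)$. Its asymptotic covariance is no larger than that given by any admissible instrument supported on the cube. When the model has a constant coefficient, no studentized root-$n$ estimator of that coefficient has a better exponent over the class. The construction is theoretical and uses known bounds on the class.

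**Keywords** Berry–Esseen bound · Coverage error · Minimax lower bound · Quadratic inference function · Repeated measurements · Single-index model

## 1 Introduction

Longitudinal studies often involve discrete responses, nonlinear covariate effects and coefficients that change with time. Inference in models with these features usually rests on a central limit theorem. The reliability of the resulting tests and confidence limits depends on the error in that theorem, so it is natural to ask how small the error can be made.

Ma et al. (2016) combined the generalized partially linear single-index model (Carroll et al. 1997) with the varying coefficient model (Hastie and Tibshirani 1993). They fitted it by profiling the quadratic inference function (QIF) of Qu et al. (2000). Their Theorem 1 states asymptotic normality for smoothness $r>3/2$, at a fixed law and without a rate. The standardized remainder bound in their equation (33) is at best of order $n^{-(2r-3)/(4r+2)}$, which is $n^{-1/10}$ for $r=2$. Related work gives first-order theory for generalized estimating equations (GEE), efficient estimators and empirical likelihood (Cheng et al. 2014; Chen et al. 2015; Cheng et al. 2016; Kuchibhotla and Patra 2020; Zhang et al. 2026).

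Higher-order theory is available for particular estimators under smooth designs. Linton (1995) treated the partially linear model. Robinson (1995) and Nishiyama and Robinson (2000) obtained Berry–Esseen bounds and Edgeworth expansions for averaged derivatives. Worst-case coverage error was studied in other models by Hall and Jing (1995) and Calonico et al. (2022). We know of no earlier result that identifies the best possible accuracy in a single-index model.

In this paper we show that this accuracy is $n^{-\rho+o(1)}$, where

$$
\rho=\Big(r-\frac12\Big)\frac{p+1}{2p}.
$$

Since $r>3/2$, the rate is always faster than the Berry–Esseen rate $n^{-1/2}$. It also deteriorates with the dimension $p$, although every unknown function is univariate. The upper bound is uniform, holds in total variation and allows arbitrary dependence within subjects. The lower bound concerns a constant coefficient.

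We keep the smoothness range of Ma et al. (2016), but use a different, randomized estimator and some stronger conditions. These are a joint design density bounded above and below on a cube, quantitative nondegeneracy, exponential moments and a smooth link.

Several ingredients are borrowed. Weighted average derivatives and their combination are treated by Newey and Stoker (1993). The use of increasingly many moments follows Chamberlain (1987) and Hristache and Patilea (2016). Approximate balancing is in the spirit of Javanmard and Montanari (2014). Removing bias by products of independent estimates follows Robins et al. (2008) and Koltchinskii and Li (2023), and our last correction is a randomized relative of Edgeworth inversion (Hall 1983). The Fourier treatment of ridge functions goes back to Barron (1993), and similar dimension effects occur in Siegel and Xu (2024). The lower bound couples the design with the regression function, as in Robins et al. (2009).

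Section 2 describes the model. Section 3 constructs the estimator and states the upper bound, Sect. 4 gives the lower bound, and Sect. 5 discusses limitations. Conditions and proofs are in the Appendix.

## 2 The model

Subjects $i=1,\dots,n$ are independent and identically distributed, and each has a fixed number $m$ of visits. At visit $j$ we observe a response $Y_{ij}$ and covariates $\mathbb C_{ij}=(X_{ij},Z_{ij},T_{ij})\in\mathbb R^p\times\mathbb R^d\times\mathbb R$. We drop subscripts when possible.

Let $S_j$ be a specified subvector of $(\mathbb C_1,\dots,\mathbb C_m)$ that contains $\mathbb C_j$. For a known inverse link $\psi$, assume that $E(Y_j\mid S_j)=\mu_j=\psi\{\eta(\mathbb C_j)\}$, where

$$
\eta(x,z,t)=g(x^T\beta)+\sum_{l\le d_1}\alpha_l(t)z_l+\sum_{l>d_1}\alpha_lz_l,\qquad |\beta|=1,\quad \beta_1>0. \tag{1}
$$

The choice $S_j=\mathbb C_j$ gives the model of Ma et al. (2016). Including all covariates in $S_j$ gives the assumption normally needed for non-diagonal working correlations (Pepe and Anderson 1994).

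Put $G(x)=g(x^T\beta)$, $\nu=\psi'(\eta)$ and $\alpha=(\alpha_{d_1+1},\dots,\alpha_d)$. The parameter of interest is $\theta=(\beta_{-1},\alpha)\in\mathbb R^q$, where $\beta_{-1}=(\beta_2,\dots,\beta_p)$. Let $\mathcal Q=[0,1]^{p+1}$, and let $\mathcal P$ be the class of laws satisfying (1) and conditions (C1)–(C5) with given constants $r$ and $L$.

To compare variances, consider square integrable $\mathbb R^q$-valued functions $a_j(S_j)$ that vanish unless $(X_j,T_j)\in\mathcal Q$. Call $a=(a_1,\dots,a_m)$ an *admissible instrument* if

$$
\sum_jE\Big[a_j\nu_j\Big\{g'(X_j^T\beta)X_j^T\dot\beta+\dot g(X_j^T\beta)+\sum_{l\le d_1}\dot\alpha_l(T_j)Z_{j,l}+\sum_{l>d_1}\dot\alpha_lZ_{j,l}\Big\}\Big]=(\dot\beta_{-1},\dot\alpha) \tag{2}
$$

for all $\dot\beta\perp\beta$, all vectors $\dot\alpha$, and all $\dot g(x^T\beta)$ and $\dot\alpha_l(t)$ that are square integrable on the cube. Write

$$
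\Sigma_a=\operatorname{Var}\Big\{\sum_ja_j(Y_j-\mu_j)\Big\}.
$$

This is the form of the asymptotic covariance of regular GEE and QIF estimators when $\mathcal Q$ is the support.

## 3 Parameter estimates

Fix a large integer $k\ge16p$, which will later grow slowly. Put

$$
\epsilon=1/k,\qquad N=2\lfloor n^{1-\epsilon}/2\rfloor,\qquad D=\lceil4r\rceil .
$$

### 3.1 Fourier approximation of the predictor function

Let $\phi_1,\phi_2,\ldots\in C_c^\infty((0,1)^p)$ be dense in the Sobolev space $H_0^1$. Integration by parts gives

$$
v_u:=-\int G\nabla\phi_u\,dx=c_u\beta,\qquad c_u=\int g'(x^T\beta)\phi_u(x)\,dx .
$$

The pairs $(\beta,g)$ allowed by (C2) and (C5) form a compact set in $\mathbb R^p\times C^1$. Hence $\sum_{u\le u_0}c_u^2$ is bounded away from zero on $\mathcal P$ for some $u_0$, and we take $k\ge u_0$.

For $v=(v_1,\dots,v_k,\alpha)$, let $\beta(v)$ be the unit vector in the direction of $\sum_{u\le u_0}v_{u,1}v_u$. Define

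$$
\Psi(v)=\Big(\beta(v)_{-1},\ \alpha,\ \big[\{I-\beta(v)\beta(v)^T\}v_u\big]_{u\le k}\Big).
$$

At the true $v$ we have $\Psi(v)=(\theta,0)$. Near that point, each derivative of $\Psi$ is bounded uniformly over $\mathcal P$.

Let $(j_u,e_u)$, $u\ge1$, list the following pairs: $j_u$ is a visit, and $e_u(S_{j_u})$ is the indicator of a closed rational box whose $(X_{j_u},T_{j_u})$-sides lie in $(0,1)$.

Choose $\chi_0,\dots,\chi_D\in C_c^\infty(0,1)$ with values in $[0,1]$, such that $\chi_{h-1}=1$ on the support of $\chi_h$. For a vector argument, $\chi_h$ denotes the product over coordinates. We require $\chi_D=1$ on $[1/4,3/4]$ and on the supports of $\phi_u$ and $e_u$ for $u\le k$.

The functions $\operatorname{cas}(2\pi\xi^Tx)$, where $\operatorname{cas}=\cos+\sin$ and $\xi\in\mathbb Z^p$, form an orthonormal basis of $L_2([0,1]^p)$. Let $B_h$ consist of the following features, all set to zero outside $\mathcal Q$:

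$$
\begin{aligned}
&\chi_h(t)\operatorname{cas}(2\pi\xi^Tx), && \xi\in\mathbb Z^p;\\
&\chi_h(x)\operatorname{cas}(2\pi\xi t)z_l, && \xi\in\mathbb Z,\ l\le d_1;\\
&\chi_h(x,t)z_l, && l>d_1 .
\end{aligned}
$$

Then $\chi_h(x,t)\eta=\gamma_h^TB_h$. Here $\gamma_h$ contains the Fourier coefficients of $\chi_hG$ and of the $\chi_h\alpha_l$, together with $\alpha$. Each coordinate of $v$ equals $\ell^T\gamma_h$ for a known square summable vector $\ell$.

For a unit vector $\beta'$ and a tolerance $\delta$, put

$$
\omega=(N^{1-3\epsilon}\delta^{1-p})^{1/p}. \tag{3}
$$

Let $\Lambda_0(\beta',\delta)$ contain the features of the first kind with $\xi$ within $2\omega\delta$ of the segment $\{s\beta':|s|\le\omega\}$, those of the second kind with $|\xi|\le\omega$, and all those of the third kind.

We use only $\delta=N^{-3/8}$ and $\delta=N^{-1/2+\epsilon}$. In both cases $\omega\le N$, $\omega\delta\ge N^{1/(4p)}$ and $|\Lambda_0|=O(N^{1-3\epsilon})$.

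### 3.2 Nearly unbiased scores

Split the subjects into blocks of size $N$. Remainders are discarded in all splits, and singular matrices are inverted in the Moore–Penrose sense.

**Pilot estimates.** Take the first visits in block 1 that fall in $\mathcal Q$. Fit their means by least squares over a minimal $N^{-r/(2r+1)}$-net, in the supremum norm, of the predictors allowed by (C2) and (C5). Mark the fitted quantities with a tilde, and put

$$
Y^\circ=\tilde\eta+(Y-\tilde\mu)/\tilde\nu .
$$

Using the first visits in block 2, regress $\chi_0Y^\circ$ on the features of $B_0$ in $\Lambda_0(\tilde\beta,N^{-3/8})$. The coefficients give an estimate $\check v$ of $v$, and we set $\check\beta=\beta(\check v)$. From now on $\Lambda_0=\Lambda_0(\check\beta,N^{-1/2+\epsilon})$, and

$$
\omega=N^{\frac{p+1}{2p}-\frac{(p+2)\epsilon}{p}}\ge N^{1/2},\qquad
\lambda=N^{-1/2+2\epsilon},\qquad
\tau=\lambda\omega^{1/2-r}. \tag{4}
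$$

**Recursive correction.** Split any other block into halves, and call one half $J$. Divide the other half evenly among the nodes of $D$ complete $D$-ary trees of height $D$. Each node uses only the first visits of its subjects.

A node of height $h$ regresses $\chi_hY^*$ on a set $\Lambda$ of features of $B_h$. It returns the coefficients $\hat\gamma$ and the function $\hat\eta=\hat\gamma^TB_h$. At a leaf, $Y^*=Y^\circ$. At any other node, whose children return $\hat\eta_1,\dots,\hat\eta_D$,

$$
Y^*=Y^\circ-\sum_{s=2}^D\frac{\psi^{(s)}(\tilde\eta)}{s!\,\tilde\nu}\prod_{u=1}^s(\hat\eta_u-\tilde\eta). \tag{5}
$$

**Choice of features.** Below the roots, $\Lambda=\Lambda_0$. At a root we enlarge this set using a list of *targets*. The targets are the vectors $\ell$ that represent the coordinates of $v$, and the vectors

$$
\ell_u=\mathbb P_J(e_u\tilde\nu B_D),\qquad u\le k,
$$

where $\mathbb P_J$ averages over $J$ at visit $j_u$.

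Let $\langle\cdot,\cdot\rangle_I$ be the empirical inner product on the sample $I$ of the root. For each target, let $b_\ell$ be the element of the span of the current features such that $\langle b_\ell,B_{D,\kappa}\rangle_I=\ell_\kappa$ for all $\kappa\in\Lambda$. Starting from $\Lambda_0$, repeatedly add a feature $\kappa$ with frequency $|\xi|\le N^2$ for which

$$
|\langle b_\ell,B_{D,\kappa}\rangle_I-\ell_\kappa|>\lambda\quad\text{for some target }\ell. \tag{6}
$$

Stop when there is no such feature, or when $|\Lambda|=\lfloor N^{1-2\epsilon}\rfloor$.

**The block score.** The roots give estimates $\hat v^{(1)},\dots,\hat v^{(D)}$ of $v$. Form the vector with components

$$
\sum_{s=0}^D\frac1{s!}\Psi^{(s)}(\tilde v)\big[\hat v^{(1)}-\tilde v,\dots,\hat v^{(s)}-\tilde v\big]
\quad\text{and}\quad
\mathbb P_J\{e_u\tilde\nu(Y^*-\hat\eta^{(1)})\},\quad u\le k. \tag{7}
$$

Here $\hat\eta^{(1)}$ comes from the first root, and $Y^*$ is computed on $J$ from the children of that root. Truncate each coordinate at $\pm N$. Repeat with the two halves exchanged, and let $U$ be the average of the two vectors.

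### 3.3 The QIF estimator and its accuracy

Given the pilots, we have $K\asymp n^\epsilon$ independent copies of $U$. Put $M=\lceil6rk\rceil+1$, and reserve groups $0,\dots,M$ of $\lfloor\sqrt K\rfloor$ copies each. Let $\bar U$ be the mean of the remaining $K_1$ copies, and put $n_1=NK_1$. Let $\hat V$ be the sample covariance of $\sqrt NU$ in group 0.

We add a small noise term that cancels the non-Gaussian cumulants of $\bar U$. Let $\operatorname{cum}_s(y)$ be the $s$th cumulant of $\sqrt Ny^TU$ given the pilots, and consider the polynomial

$$
H(y)=\frac12y^T\hat Vy-\sum_{s=2}^MK_1^{1-s/2}\frac{\operatorname{cum}_s(y)}{s!}.
$$

Obtain $\hat H_u$ from $H$ by replacing each cumulant with the average of Fisher's unbiased cumulant estimators over disjoint $M$-tuples in group $u$. With $\varphi$ the $N(0,I/k)$ density, set

$$
\hat f=\Big\{1+\sum_{s=1}^M\frac{\hat H_1\cdots\hat H_s}{s!}\Big\}(-\nabla)\,\varphi .
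$$

Draw $\zeta$ from the density proportional to $\max(\hat f,0)$, and put $U^*=\bar U+\zeta/\sqrt{n_1}$.

Let $\Omega=\hat V+I/k$ and $E_1=(I_q,0)^T$. The estimator $\hat\theta$ minimizes the QIF

$$
(U^*-E_1\theta)^T\Omega^{-1}(U^*-E_1\theta),
$$

and its covariance estimate is $\hat\Sigma=(n/n_1)(E_1^T\Omega^{-1}E_1)^{-1}$.

**Theorem 1** *Let $\mathcal P$ be defined by conditions (C1)–(C5), with $r>3/2$. There is a sequence $k=k_n\to\infty$, depending only on the class, for which the randomized estimator above has the following properties.*

*(i) If $\mathcal N\sim N(0,I_q)$ is independent of $\hat\Sigma$, then*

$$
\sup_{P\in\mathcal P}d_{TV}\Big[\big(\hat\Sigma,\ \sqrt n\,\hat\Sigma^{-1/2}(\hat\theta-\theta)\big),\ (\hat\Sigma,\mathcal N)\Big]\le n^{-\rho+o(1)} .
$$

*(ii) For some constant $C_0$, $\inf_{P\in\mathcal P}P(\hat\Sigma\le C_0I)\to1$.*

*(iii) For every $P\in\mathcal P$, every admissible instrument $a$ and every $t>0$, $P(\hat\Sigma\le\Sigma_a+tI)\to1$.*

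By (i), all Wald intervals and ellipsoids for linear functions of $\theta$ have coverage error at most $n^{-\rho+o(1)}$, at every level. By (iii), this accuracy costs nothing in first-order variance when $\mathcal Q$ is the support.

## 4 Optimality of the exponent

Let $\Phi$ be the standard normal distribution function. Consider upper confidence limits $\bar\alpha_n(x)$ for $\alpha_d$ with nominal levels $\Phi(x)$, $|x|\le1$. They are jointly measurable and may be randomized.

**Theorem 2** *Let $\mathcal P$ be defined by (C1)–(C5), with $r>3/2$, $d>d_1$ and $L$ sufficiently large. Let $A_n=n^{o(1)}$. Suppose that, under every $P\in\mathcal P$, the map $x\mapsto\sqrt n\,\bar\alpha_n(x)$ is $A_n$-Lipschitz with probability at least $1/2$. Then*

$$
\sup_{P\in\mathcal P}\ \sup_{|x|\le1}\big|P\{\alpha_d\le\bar\alpha_n(x)\}-\Phi(x)\big|\ge n^{-\rho-o(1)} .
$$

The Lipschitz condition says that the limits are on the root-$n$ scale. Wald limits $\hat\alpha_d+x\hat\sigma/\sqrt n$ satisfy it if $\hat\sigma\le A_n$ with probability at least $1/2$. Under the conditions of Theorem 2, the two theorems therefore give

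$$
\inf_{(\hat\alpha_d,\hat\sigma)}\ \sup_{P\in\mathcal P}\ \sup_x\Big|P\Big\{\frac{\sqrt n(\hat\alpha_d-\alpha_d)}{\hat\sigma}\le x\Big\}-\Phi(x)\Big|=n^{-\rho+o(1)} .
$$

The infimum is over randomized procedures with $\hat\sigma>0$ and $\inf_PP(\hat\sigma\le A)\ge1/2$, for any large fixed $A$.

For $r=2$ and $p=1,2,3,4$, the exponent is $3/2$, $9/8$, $1$ and $15/16$. Thus a uniform one-sided error of order $1/n$, familiar from second-order methods, is attainable for $p\le2$. For $p\ge4$ it is unattainable by any limits covered by Theorem 2.

The exponent can be explained informally. The data determine $\beta$ only to within $n^{-1/2}$. The frequencies of $G$ up to $\omega$ may therefore lie anywhere in a cone containing about $\omega(\omega/\sqrt n)^{p-1}$ lattice points. About $n$ of them can be removed, which gives $\omega=n^{(p+1)/(2p)}$. The remaining coefficients have absolute sum of order $\omega^{1/2-r}=n^{-\rho}$.

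## 5 Discussion

We have replaced a limit theorem without a rate by a uniform bound with the optimal exponent. The estimator shows what is possible, but it is not meant for routine use. It needs $r$ and $L$, splits the sample very many times, and is randomized. We make no claim about the exact accuracy of the original profile QIF estimator.

Three questions remain. The first is the size of the factor $n^{o(1)}$. The second is the exponent for $r\le3/2$ or for smooth designs. The third is the optimal error of two-sided intervals, which Theorem 2 does not bound from below.

## Appendix

Until the end of the proof of Theorem 1, $k$ is fixed. All bounds hold uniformly over $\mathcal P$ once $n$ exceeds a threshold depending on $k$. Constants $C$ may depend on $k$, constants $C_t$ also depend on $t\ge2$, and constants $C_0$ do not depend on $k$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

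We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, $\|\cdot\|_I$ for the empirical norm on $I$, and $\|\cdot\|_t$ for the $L_t$ norm of a random variable.

### Regularity conditions

The following hold for every visit $j$.

- (C1) On $\mathcal Q$, the law of $(X_j,T_j)$ has a density between $1/L$ and $L$.
- (C2) The functions $g$ on $[-\sqrt p,\sqrt p]$ and $\alpha_l$ on $[0,1]$ have Hölder norms of order $r>3/2$ at most $L$, and $|\alpha|\le L$. The function $\psi$ is infinitely differentiable on $\mathbb R$, with $\psi'>0$.
- (C3) $E\{\exp(|Y_j|/L)\mid S_j\}\le L$.
- (C4) $|Z_j|\le L$ and $E\{(1,Z_j^T)^T(1,Z_j^T)\mid X_j,T_j\}\ge I/L$.
- (C5) $\beta_1\ge1/L$ and $\int_{[0,1]^p}g'(x^T\beta)^2dx\ge1/L$.

Conditions (C3) and (C4) are required only when $(X_j,T_j)\in\mathcal Q$. For integer $r$, the Hölder condition means that the derivative of order $r-1$ is Lipschitz.

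### Proof of Theorem 1

We first prove six lemmas.

**Lemma 1** *Let $\delta$ be one of the two tolerances, and suppose that $|\beta'-\beta|\le\delta$. There is a vector $\gamma_h^\circ$ supported on $\Lambda_0(\beta',\delta)$ such that*

$$
\sup|(\gamma_h-\gamma_h^\circ)^TB_h|\le C\omega^{-r},\qquad |\gamma_h-\gamma_h^\circ|_1\le C\omega^{1/2-r}.
$$

*The entries of $\gamma_h$ with frequency above $N^2$ have absolute sum at most $CN^{-r}$.*

*Proof* Extend $g$ to a function of period $4\sqrt p$ with bounded Hölder norm. Let $g_\omega$ be a de la Vallée Poussin mean that retains the frequencies below $\omega/3$ and has none above $\omega$. Jackson's theorem gives $\sup|g-g_\omega|\le C\omega^{-r}$. By Parseval's identity and Cauchy–Schwarz on dyadic ranges, the coefficients of $g-g_\omega$ have absolute sum at most $C\omega^{1/2-r}$.

The $\xi$th Fourier coefficient of $\chi_h(x)e^{2\pi\mathrm is\beta^Tx}$ is bounded by $C_t(1+|\xi-s\beta|)^{-t}$ for every $t$. These coefficients are therefore absolutely summable, uniformly in $s$.

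If $|s|\le\omega$ and $\xi\notin\Lambda_0$, then $|\xi-s\beta|\ge\omega\delta\ge N^{1/(4p)}$. So the coefficients of $\chi_h(x)g_\omega(x^T\beta)$ outside $\Lambda_0$ have negligible absolute sum. Use its coefficients inside $\Lambda_0$ for $\gamma^\circ_h$.

For the periodic functions $\chi_h\alpha_l$, use their de la Vallée Poussin means directly, and keep $\alpha$ unchanged. The same argument with cutoff $N^2/2$ bounds the last sum by $CN^{1-2r}\le CN^{-r}$. □

**Lemma 2** *Let $I$ be a block, a half block or a node sample, taken at a fixed visit. Outside an event of negligible probability,*

$$
C_0^{-1}|\gamma|\le\|\gamma^TB_h\|_I\le C_0|\gamma| \tag{8}
$$

*for all $h$ and all $\gamma$ with at most $N^{1-2\epsilon}$ nonzero entries, all at frequencies at most $N^2$.*

*Proof* The features are uniformly bounded. By (C1), (C4) and Parseval's identity, $E(\gamma^TB_h)^2\asymp|\gamma|^2$. The constants are free of $k$, because $\chi_h=1$ on $[1/4,3/4]$.

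We use the restricted isometry theorem for bounded rows of Rudelson and Zhou (2013), in the following form. Suppose that a random vector in $\mathbb R^{p'}$ has bounded entries, and that the eigenvalues of its second moment matrix are bounded away from zero. Take $n'$ independent copies, where $C s\log p'\log^3(s\log p')\le n'\le p'$. Then, with probability at least $1-2e^{-cn'/s}$, the empirical and population quadratic forms agree within a factor 2 on all $s$-sparse vectors.

Here $p'$ is polynomial in $N$ and $s=\lfloor N^{1-2\epsilon}\rfloor$. Also $n'\ge N/C_0$, since the number of nodes depends only on $r$. □

Under (8), the least squares coefficients of any response vector $y$ on such a set $\Lambda$ satisfy

$$
|\hat\gamma|\le C_0\|y\|_I,\qquad c^T\hat\gamma=\sum_{i\in I}w_iy_i\quad\text{with}\quad|w|\le C_0|c_\Lambda|N^{-1/2}, \tag{9}
$$

where the weights $w$ do not depend on $y$.

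**Lemma 3** *Outside an event of negligible probability, $|\tilde v-v|+|\tilde\beta-\beta|\le N^{-3/8}$, $|\check\beta-\beta|\le N^{-1/2+\epsilon}$, and $|\tilde\eta-\eta|\le N^{-9/32}$ on the support of $\chi_0$.*

*Proof* Put $t_N=N^{-r/(2r+1)}$. The net has at most $\exp(CNt_N^2)$ elements. Consider an element whose mean function is at $L_2$ distance $\varrho\ge C't_N$ from $\mu$ on $\mathcal Q$. Its loss minus the loss of the element nearest to the truth has mean at least $\varrho^2/2$. By (C3), the $s$th absolute moment of this difference is at most $s!C^s\varrho^2$ for $s\ge2$.

Bernstein's inequality bounds the probability of selecting this element by $e^{-cN\varrho^2}$. A union bound with $C'$ large shows that $\tilde\mu$ is within $C't_N$ of $\mu$, outside an event of negligible probability.

By (C1) and (C4), the $L_2$ errors of $\tilde G$, $\tilde\alpha_l$ and $\tilde\alpha$ are then at most $Ct_N$. The same bound follows for $\tilde v$, for $\tilde\beta=\beta(\tilde v)$, and for the $L_2$ norm of $(\tilde g-g)(x^T\beta)$.

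The density of $x^T\beta$ is bounded below on the image of any interior cube. One-dimensional interpolation between the $L_2$ and Hölder norms thus bounds $|\tilde\eta-\eta|$ by $Ct_N^{2r/(2r+1)}$ on the support of $\chi_0$. For $r>3/2$ we have $r/(2r+1)>3/8$ and $2r^2/(2r+1)^2>9/32$, which proves the claims about the first pilot.

In block 2, Taylor's formula gives $E(Y^\circ\mid\mathbb C)=\eta+O(N^{-9/16})$ on that support. There $\omega\ge N^{3/8}$, so $\omega^{-r}\le N^{-9/16}$. Lemma 1 and (9) show that $\check v$ has conditional bias $O(N^{-9/16})$. By (9) and Rosenthal's inequality, its centered $L_t$ norms are at most $C_tN^{-1/2}$. Markov's inequality with large $t$ finishes the proof. □

From now on, fix pilot data that satisfy Lemma 3. For one ordering of the halves of a block, let $E_*$ denote expectation given the data of $J$ and the first-visit covariates of the other half. All the sets $\Lambda$ are then fixed, and disjoint subtrees are independent.

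**Lemma 4** *Outside an event of negligible probability, determined by the conditioning variables, the following hold under $E_*$. At every root, for every target $\ell$ and every vector $c$,*

$$
|\ell^T(E_*\hat\gamma-\gamma_D)|\le C\tau,\qquad \|c^T(\hat\gamma-E_*\hat\gamma)\|_t\le C_t|c_\Lambda|N^{-1/2}, \tag{10}
$$

*and one may take $C_2=C_0$. Moreover,*

$$
\mathbb P_J\big[e_u\{\tilde\nu(Y^*-\eta)-(Y-\mu)\}\big] \tag{11}
$$

*has mean $O(\tau)$ and centered $L_t$ norm at most $C_tN^{-1/2-\epsilon}$.*

*Proof* Work on the event where (8) holds for all node samples and for all visits of $J$. Require also that every entry of $\ell_u$ with frequency at most $N^2$ is within $N^{-1/2}\log N$ of its expectation. By Lemma 2 and Hoeffding's inequality, the complement has negligible probability.

*Step I: the means below the roots.* Let $x_h$ be $\omega^{-r}$ plus the largest value of $|E_*\hat\gamma-\gamma_h^\circ|$ over the nodes of height $h<D$. By Lemma 1 and (9), $x_0\le CN^{-9/16}$.

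On the set $\{\chi_h=1\}$, the bias $E_*\hat\eta-\eta$ of such a node has supremum norm at most $C\sqrt Nx_h$. By (8), its empirical norm there, on the sample of the parent or on $J$, is at most $Cx_h$.

Put $\Delta=\eta-\tilde\eta$. On the support of $\chi_0$,

$$
\frac{\mu-\tilde\mu}{\tilde\nu}=\Delta+\sum_{s=2}^D\frac{\psi^{(s)}(\tilde\eta)}{s!\,\tilde\nu}\Delta^s+O(N^{-r}).
$$

By independence, the mean of each product in (5) is the product of the means. Hence, as long as $\sqrt Nx_h\le1$, a node of height $h+1$ satisfies

$$
\|\chi_{h+1}(E_*Y^*-\eta)\|_I\le C(N^{-9/32}+\sqrt Nx_h)x_h+CN^{-r}. \tag{12}
$$

By (9),

$$
x_{h+1}\le C\omega^{-r}+C(N^{-9/32}+\sqrt Nx_h)x_h .
$$

Since $\omega^{-r}\le N^{-3/4}$, we obtain $x_1\le CN^{-5/8}$ and $x_2\le CN^{-3/4}$. Induction then gives $x_h\le C(\omega^{-r}+N^{-(h+1)/4})$ for $h\ge2$, so $x_{D-1}\le C\omega^{-r}$.

At a root, the right side of (12) is therefore at most $C(N^{-1/4}\omega^{-r}+N^{-r})$. This is at most $C\tau$, because $\sqrt N\le\omega\le N$. The same calculation on $J$ bounds the mean of (11).

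*Step II: the fluctuations.* We prove the second bound in (10) at every node, by induction on the height. At a leaf it follows from (9) and Rosenthal's inequality.

Suppose that it holds for the children of a node of height $h$. Since $|\Lambda_0|\le N^{1-2\epsilon}$, Step I gives $\|\hat\eta_u-\tilde\eta\|_t\le C_tN^{-\epsilon}$ at each point of the support of $\chi_h$.

Take weights $w_i$ that vanish off this support. A centered weighted sum of the products in (5) telescopes into boundedly many terms of the form

$$
\sum_iw_iR_i\,(\hat\eta_u-E_*\hat\eta_u)(\mathbb C_i).
$$

Here the $R_i$ are independent of child $u$. Each contains at least one other factor, so $\|R_i\|_t\le C_tN^{-\epsilon}$.

Given the $R_i$, this term equals $c^T(\hat\gamma_u-E_*\hat\gamma_u)$, where $|c|^2\le CN\sum_iw_i^2R_i^2$ by (8). The induction hypothesis and Minkowski's inequality bound its $L_t$ norm by $C_tN^{-\epsilon}|w|$.

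The responses of the node itself contribute at most $C_t|w|$, and at most $C_0|w|$ when $t=2$. Now (9) completes the induction. Taking $w_i=e_u\tilde\nu/|J|$ on $J$ gives the claim about (11).

*Step III: the means at the roots.* The expectation of $\ell_u$ has bounded Euclidean norm, since $E(\gamma^TB_D)^2\le C_0|\gamma|^2$. Its sampling error on any set of at most $N^{1-2\epsilon}$ eligible features has norm at most $N^{-\epsilon}\log N$. Thus $|\ell_\Lambda|\le C$ for every target, and (8) gives $\sum_\ell\|b_\ell\|_I^2\le C$ throughout the selection.

When a feature is added, the change in each $b_\ell$ is orthogonal to its previous value. For the target in (6), that change has norm at least $\lambda/C$. So there are at most $C\lambda^{-2}=CN^{1-4\epsilon}$ additions. The size limit is not reached, and no eligible feature satisfies (6) at termination.

Since $\ell^T\hat\gamma=\langle b_\ell,\chi_DY^*\rangle_I$,

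$$
\ell^T(E_*\hat\gamma-\gamma_D)=\langle b_\ell,\chi_D(E_*Y^*-\eta)\rangle_I+\sum_{\kappa\notin\Lambda}\gamma_{D,\kappa}\{\langle b_\ell,B_{D,\kappa}\rangle_I-\ell_\kappa\}.
$$

The first term is $O(\tau)$ by Step I. The expression in braces is at most $\lambda$ in absolute value up to frequency $N^2$, and is bounded beyond it. By Lemma 1, the sum is at most $C\lambda\omega^{1/2-r}+CN^{-r}\le C\tau$. □

Identify square summable coefficient sequences with the Hilbert space

$$
\mathcal E=L_2([0,1]^p)\times L_2[0,1]^{d_1}\times\mathbb R^{d-d_1}.
$$

For $f\in\mathcal E$, let $\eta_f$ and $v(f)$ be the predictor and the vector $v$ obtained by using $f$ in place of $(G,\alpha_1(\cdot),\dots,\alpha_{d_1}(\cdot),\alpha)$. Partition a vector $c=(c',c'')$ as in (7), and define the bounded linear functional

$$
R_c(f)=c'^T\Psi^{(1)}(v)[v(f)]-\sum_{u\le k}c_u''E\{e_u\nu_{j_u}\eta_f(\mathbb C_{j_u})\}.
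$$

**Lemma 5** *Given the pilots, $|EU-E_1\theta|\le C\tau$ and $\|\sqrt N(U-EU)\|_t\le C_t$. With $V=N\operatorname{Var}(U)$,*

$$
(c^TVc)^{1/2}\le\Big\|\sum_uc''_ue_u(Y_{j_u}-\mu_{j_u})\Big\|_2+C_0\|R_c\|+|c|/k. \tag{13}
$$

*Proof* Work first on the event of Lemma 4. The $\hat v^{(s)}$ are conditionally independent, with means $v+O(\tau)$. By multilinearity and Taylor's formula, the first part of (7) has conditional mean $\Psi(v)+O(\tau)$. Its centered value is

$$
\Psi^{(1)}(v)[\hat v^{(1)}-E_*\hat v^{(1)}],
$$

up to a term of $L_t$ norm $O(N^{-7/8})$.

The $u$th entry of the second part of (7) equals

$$
\mathbb P_J\{e_u(Y-\mu)\}-\ell_u^T(\hat\gamma^{(1)}-\gamma_D)
$$

plus (11). The first term has unconditional mean zero, because $e_u$ is a function of $S_{j_u}$. Its $L_t$ norm is at most $C_tN^{-1/2}$. On $\Lambda$, the vector $\ell_u$ differs from the functional $f\mapsto E(e_u\nu\eta_f)$ by at most $CN^{-\epsilon}\log N$ in norm.

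Consequently, $c^T$ applied to the difference between (7) and $E_1\theta$ equals

$$
\sum_uc_u''\,\mathbb P_J\{e_u(Y-\mu)\}+R_c(\hat\gamma^{(1)}-E_*\hat\gamma^{(1)}),
$$

plus a remainder with conditional mean $O(|c|\tau)$ and $L_t$ norm $o(|c|N^{-1/2})$.

These moment bounds show that truncation has a negligible effect on this event. Because of the truncation, the complementary event also contributes negligibly to every moment. Averaging the two orderings turns the first sum into an average over all $N$ subjects. The claims follow from (10) and the triangle inequality. □

**Lemma 6** *Outside an event of negligible probability, $\|\hat V-V\|\le K^{-1/5}$. Given the pilots and such a $\hat V$, the law of $\sqrt{n_1}(U^*-EU)$ is within $Cn^{-r}$ of $N(0,\Omega)$ in total variation.*

*Proof* By Lemma 5, the $L_t$ norms of $\hat V-V$ are $O(K^{-1/4})$, which gives the first claim. Condition on $\hat V$. The $\hat H_u$ are independent and unbiased for $H$. They are invariant under a shift of the scores, and their coefficients have $L_t$ norms at most $C_tK^{-1/5}$.

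We have $\int\hat f=1$ and $\hat f=\varphi(1+\Pi)$. Here $\Pi$ is a polynomial of bounded degree whose coefficients obey the same moment bounds. The negative part of $\hat f$ is at most $\varphi|\Pi|^t$ for every $t$, so its expected integral is negligible.

The law of $\zeta$ is therefore at negligible total variation distance from the signed density $\bar f=E\hat f$. The Fourier transform of $\bar f$ is

$$
e^{-|y|^2/(2k)}\sum_{s=0}^M\frac{H(\mathrm iy)^s}{s!}.
$$

Put $S=\sqrt{n_1}(\bar U-EU)$, which is independent of $\zeta$. For $|y|\le\log K$, the cumulant expansion gives

$$
E e^{\mathrm iy^TS}\,e^{H(\mathrm iy)}=e^{-y^T\hat Vy/2}\big\{1+O(K^{-(M-1)/2}\log^{M+1}K)\big\},
$$

and $|H(\mathrm iy)|\le CK^{-1/5}\log^MK$. The region $|y|>\log K$ contributes negligibly, because of the Gaussian factor.

By Fourier inversion, the convolution of $\bar f$ with the law of $S$ differs from the $N(0,\Omega)$ density by at most $CK^{-M/6}$ everywhere. Both have bounded absolute moments of all orders. They therefore have negligible mass outside a centered ball of volume $K^{1/6}$. Their $L_1$ distance is thus at most $CK^{-(M-1)/6}\le Cn^{-r}$. □

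*Proof of Theorem 1.* Since $\Omega\ge I/k$, replacing $EU$ by $E_1\theta$ in Lemma 6 costs at most $C\sqrt n\,\tau$ in total variation.

We have $\hat\theta=\hat AU^*$, where $\hat A$ is a function of $\hat V$ with $\hat AE_1=I$ and $\hat\Sigma=(n/n_1)\hat A\Omega\hat A^T$. Hence the distance in (i) is at most $C\sqrt n\,\tau+Cn^{-r}$. By (4), it is at most $n^{-\rho+7r/k}$ for large $n$.

Choose thresholds, increasing in $k$, beyond which this bound and (13) hold uniformly over $\mathcal P$. Take them so large that also $n/n_1\le1+1/k$, $K^{-1/5}\le1/k$, and the exceptional events have probability at most $1/k$. Let $k_n$ be the largest $k$ whose threshold is at most $n$. This proves (i).

By the Gauss–Markov theorem, with probability tending to one,

$$
\hat\Sigma\le(1+1/k)\,A(V+2I/k)A^T\quad\text{for every }A=(I_q,W). \tag{14}
$$

For $W=0$, the functional $R_c$ with $c=A^Ty$ involves only $v_1,\dots,v_{u_0}$ and $\alpha$. Its norm is at most $C_0|y|$, so (13) and (14) give (ii).

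For (iii), write $\dot\beta(f)$ and $\dot\theta(f)$ for the derivatives of $\beta(v)$ and $(\beta(v)_{-1},\alpha)$ in the direction $v(f)$. Note that $\dot\beta(f)\perp\beta$. The remaining components of $\Psi^{(1)}(v)[v(f)]$ are

$$
(I-\beta\beta^T)v_u(f)-c_u\dot\beta(f). \tag{15}
$$

Suppose that these vanish for all $u\ge1$, and let $f_0$ be the first component of $f$. Since the $\phi_u$ are dense in $H_0^1$,

$$
(I-\beta\beta^T)\nabla\{f_0(x)-g'(x^T\beta)x^T\dot\beta(f)\}=0
$$

in the sense of distributions. The cube is convex, so the expression in braces is a function of $x^T\beta$. By (2), the functional

$$
f\mapsto\dot\theta(f)-\sum_jE\{a_j\nu_j\eta_f(\mathbb C_j)\} \tag{16}
$$

then vanishes at $f$.

Thus each coordinate of (16) vanishes on the common kernel of the functionals (15). It therefore lies in their closed linear span. Moreover, each $a_j$ is an $L_2$ limit of linear combinations of the $e_u$ with $j_u=j$.

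Given $t>0$, we can consequently choose a fixed finite matrix $W$, padded with zeros as $k$ grows, with the following property. For all unit vectors $y$ and $c=(I_q,W)^Ty$, we have $\|R_c\|\le t$, and the first term on the right of (13) is at most $(y^T\Sigma_ay)^{1/2}+t$. The second bound uses the bounded conditional variances from (C3). Since $t$ is arbitrary and $k_n\to\infty$, (13) and (14) give (iii). □

### Proof of Theorem 2

The notation in this proof is local. Fix a small $\epsilon\in(0,1/(4p)]$. We take the visits to be independent and identically distributed, and index the $nm$ observations by $i$.

*Step I: two mixtures.* Put

$$
\omega=\lceil n^{(p+1)/(2p)+2\epsilon/p}\rceil,\qquad
\mathcal B=\{b\in\omega^{-1}\mathbb Z^{p-1}:|b|_\infty\le n^{-1/2}\},\qquad M=|\mathcal B|.
$$

Then $\omega M\asymp n^{1+2\epsilon}$. Write $u_b(x)=x_1+b^Tx_{-1}$. With independent standard normal coefficients, collected in $\sigma$, define

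$$
W_b(x)=\omega^{-1/2}\sum_{l=\omega}^{2\omega-1}\{\sigma_{b,l}\cos lu_b(x)+\sigma'_{b,l}\sin lu_b(x)\},
$$

$$
\varpi=n^{-\epsilon}M^{-1/2}\sum_{b\in\mathcal B}W_b,\qquad h_b=n^{\epsilon}M^{1/2}W_b .
$$

Then

$$
\operatorname{Cov}\{h_b(x),\varpi(x')\}=R_b(x,x'):=\omega^{-1}\sum_l\cos lu_b(x-x'),
$$

and $R_b(x,x)=1$.

Let $(X,T)$ be uniform on $\mathcal Q$, and let $Z_1,\dots,Z_{d-1}$ be independent random signs. Given these, let $Z_d\in\{-1,1\}$ have probabilities proportional to $\exp\{z\varpi(X)\}$. The response takes two fixed values, one on each side of $\psi([-3,3])$, and has mean $\psi(\eta)$. Draw $b$ uniformly from $\mathcal B$, independently of $\sigma$, and set

$$
\eta=u_b(x)+\alpha_d\{z_d-h_b(x)\}.
$$

This has the form (1), with $\beta$ proportional to $(1,b)$. We compare $\alpha_d=0$ with

$$
\alpha_d=\Delta:=n^{-2\epsilon}M^{-1/2}\omega^{-r},\qquad\text{so that}\qquad\sqrt n\,\Delta\asymp n^{-3\epsilon}\omega^{1/2-r}. \tag{17}
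$$

Call $\sigma$ good if $\sup|\varpi|\le1$ on the cube and $\sup|W_b|\le\log n$ for all $b$. Gaussian tail bounds on a polynomially fine grid, together with the crude derivative bound on the event $\max|\sigma|\le n$, show that this fails with negligible probability.

For good $\sigma$, Bernstein's inequality for trigonometric polynomials bounds the Hölder norm of $\Delta h_b=n^{-\epsilon}\omega^{-r}W_b$ by $Cn^{-\epsilon}\log n$. Both laws then belong to $\mathcal P$, if $L$ is sufficiently large. Let $P_0$ and $P_1$ be the two mixtures of the sample law over $b$ and good $\sigma$. We claim that

$$
d_{TV}(P_0,P_1)\le Cn^{-\epsilon}\sqrt n\,\Delta. \tag{18}
$$

*Step II: reduction to a posterior score.* Let $s_i(b)$ be the derivative with respect to $\eta$ of the log probability of $Y_i$, at $\eta=u_b(X_i)$. It is bounded. Under $\alpha_d=0$, the $s_i(b)$ are independent and centered given $b$, $\sigma$ and the covariates. The score for $\alpha_d$ at zero is

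$$
\mathsf S=\sum_is_i(b)\{Z_{i,d}-h_b(X_i)\}.
$$

For good $\sigma$, the second derivative of the sample density in $\alpha_d\in[0,\Delta]$ has $L_1$ norm at most $Cn(1+\sup|h_b|)^2$. Taylor's formula gives, up to a negligible term,

$$
d_{TV}(P_0,P_1)\le\Delta\,E\big|E(\mathsf S\mid\text{data})\big|+Cn\omega^{-2r}. \tag{19}
$$

Here and in Step III, expectations refer to $\alpha_d=0$ and the unrestricted Gaussian prior. Since $\omega^{r+1/2}\ge\omega^2\ge n^{1+4\epsilon}$, the last term in (19) satisfies the bound in (18).

Given the $X_i$, the pairs $(b,(Y_i))$ and $(\sigma,(Z_{i,d}))$ are independent. Put $\zeta_i=Z_{i,d}-\tanh\varpi(X_i)$. This is the derivative of the log probability of $Z_{i,d}$ with respect to $\varpi(X_i)$. Gaussian integration by parts gives

$$
E\{h_b(x)\mid b,\text{data}\}=\sum_iR_b(x,X_i)\,E(\zeta_i\mid b,\text{data}).
$$

Therefore $\mathsf S$ has the same conditional mean given the data as

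$$
\sum_is_i(b)\tanh\varpi(X_i)-\sum_i\zeta_iF_{b,i}(X_i),\qquad
F_{b,i}(x)=\sum_{i'\ne i}s_{i'}(b)R_b(X_{i'},x).
$$

The first sum has $L_2$ norm at most $Cn^{1/2-\epsilon}$.

Let $w_b$ be the posterior probability of $b$. Given $\sigma$ and the data, the second sum has mean $\sum_i\zeta_i\bar F_i$, where $\bar F_i=\sum_bw_bF_{b,i}(X_i)$. The $\bar F_i$ depend only on the pairs $(X_{i'},Y_{i'})$. Given these pairs and $\sigma$, the $\zeta_i$ are independent and centered, with variances at most 1. So (18) will follow from

$$
E\bar F_i^2\le Cn^{-2\epsilon}. \tag{20}
$$

*Step III: proof of (20).* The function $F_{b,i}$ is the real part of $\sum_lc_{b,l}e^{\mathrm ilu_b(x)}$, where

$$
c_{b,l}=\omega^{-1}\sum_{i'\ne i}s_{i'}(b)e^{-\mathrm ilu_b(X_{i'})}.
$$

Put $\Gamma_b=\sum_l|c_{b,l}|^2$, and let $E_b$ denote expectation given $b$. Fourth moment bounds for independent sums give $E_b\Gamma_b^2\le C(n/\omega)^2$.

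The frequencies $l(1,b)$ are at distance at least 1 from one another. Majorizing the indicator of the cube by a Gaussian and applying Schur's test gives, for any numbers $t_b$,

$$
\int_{[0,1]^p}\Big\{\sum_bt_bF_{b,i}(x)\Big\}^2dx\le C\sum_bt_b^2\Gamma_b. \tag{21}
$$

Let $w_b^-$ be the posterior probability with observation $i$ omitted. The likelihood of one observation varies with $b$ by a factor $1+O(n^{-1/2})$, so $|w_b-w_b^-|\le Cn^{-1/2}w_b^-$. Also, $X_i$ is uniform and independent of the other observations. By (21) and Jensen's inequality,

$$
E\bar F_i^2\le CE\sum_b\{(w_b^-)^2+n^{-1}w_b^-\}\Gamma_b
=\frac CM\sum_bE_b\{(w_b^-+n^{-1})\Gamma_b\}.
$$

Let $L_b$ be the likelihood of the other responses. Then $Mw_b^-=L_b/(M^{-1}\sum_{b'}L_{b'})$, and convexity gives

$$
E_b(Mw_b^-)^2\le\frac1M\sum_{b'}E_b(L_b/L_{b'})^2\le(1+C/n)^{nm}\le C .
$$

By Cauchy–Schwarz,

$$
E\bar F_i^2\le C\Big(\frac n{\omega M}+\frac1\omega\Big)\le Cn^{-2\epsilon}.
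$$

This proves (20), and hence (18).

*Step IV: the coverage error.* Let $e_n$ be the supremum in Theorem 2, and let $t_n=d_{TV}(P_0,P_1)$. We may assume that $e_n\le1/100$. Both $P_0\{\bar\alpha_n(x)\ge0\}$ and $P_1\{\bar\alpha_n(x)\ge\Delta\}$ are within $e_n$ of $\Phi(x)$. Hence

$$
P_0\{0\le\bar\alpha_n(x)<\Delta\}\le2e_n+t_n,\qquad|x|\le1. \tag{22}
$$

Consider the event that the Lipschitz condition holds, $\bar\alpha_n(-1)<0$ and $\bar\alpha_n(1)\ge\Delta$. For large $n$, its $P_0$-probability is at least

$$
1/2-2\Phi(-1)-2e_n-t_n\ge1/10 .
$$

On this event, the set $\{x:0\le\bar\alpha_n(x)<\Delta\}$ has length at least $\sqrt n\,\Delta/A_n$. Integrating (22) over $x$ gives

$$
4e_n+2t_n\ge\frac{\sqrt n\,\Delta}{10A_n}.
$$

By (18), $t_n=o(\sqrt n\,\Delta/A_n)$. By (17), it follows that $e_n\ge n^{-\rho-(2r+4)\epsilon}$ for large $n$. Since $\epsilon$ is arbitrarily small, the theorem follows. □
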